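# A Stronger Formulation and the Approximation Threshold for Minimum-Energy Multicasting with Symmetric Power Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer, Haugland and Yuan proved that six flow, cut and Steiner arborescence formulations of the minimum-energy multicast problem have equally strong continuous relaxations. We study how far this strength can be improved when the power requirements are symmetric. With $k$ destinations, the optimum can exceed the common bound of the six formulations by a factor $(2-o(1))\ln k$. For every fixed $\varepsilon>0$ we give a formulation of polynomial size that is never weaker, and whose integrality gap is at most $(\gamma+\varepsilon)\ln k$ for all sufficiently large $k$. Here $\gamma$ is an explicitly defined constant with $1.712<\gamma<1.714$. A randomized polynomial-time algorithm finds a power assignment within the same factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no relaxation or algorithm that runs in polynomial time achieves the factor $(\gamma-\varepsilon)\ln k$.

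**Keywords:** ad hoc networks; multicasting; integer programming; integrality gap; approximation threshold

## 1 Introduction

A node in a wireless ad hoc network pays once for a transmission, however many nodes lie within its range. The Minimum-Energy Multicast Problem (MEMP) asks for transmission powers of least sum that let a source reach $k$ given destinations, possibly through relays. The problem is NP-hard, and both exact methods and the evaluation of heuristics depend on good lower bounds.

Bauer, Haugland and Yuan [1] compared the bounds given by a range of integer programming models. Their main result is that their six strongest models, **F2**, **C2**, **S**, **ΔF2**, **ΔC2** and **ΔS**, all give the same bound. This leaves open how far that bound can be from the optimum, and how much better a model of polynomial size can be.

With arbitrary power requirements, MEMP contains the directed Steiner tree problem. The flow relaxation of that problem has gap $\Omega(\sqrt k)$ [18], and recent hardness results exclude polylogarithmic ratios under the Satisfiability Hypothesis [2]. We consider *symmetric* requirements, where a link needs the same power in both directions. No geometry and no triangle inequality are assumed.

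For this case Liang [15] obtained the approximation ratio $4\ln k$, by a reduction to the node-weighted Steiner tree problem that loses a factor two. With the algorithm of Guha and Khuller [12], the reduction gives about $2.7\ln k$, the best ratio we know from the literature. The node-weighted problem contains set cover, so a better algorithm for it cannot bring this guarantee below $(2-o(1))\ln k$ unless $\mathrm P=\mathrm{NP}$. The best hardness factor we know of for symmetric MEMP is the $(1-\varepsilon)\ln k$ inherited from set cover [5, 7].

We show that the right leading constant is neither 1 nor 2, but a number $\gamma\approx1.713$. We construct a polynomial-size Steiner arborescence model, with one side constraint, whose gap is at most $(\gamma+\varepsilon)\ln k$ for large $k$. The gap of the six models in [1] is at least $(2-o(1))\ln k$, so the new model is strictly stronger. We also prove that $\gamma$ cannot be lowered by any polynomial-time method unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

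Several ingredients have earlier sources. Variables indexed by short paths appear in lifted relaxations for directed Steiner trees [9, 16], and our random trees follow Garg, Konjevod and Ravi [10]. The averaging over side branches in Section 3 is in the spirit of Borchers and Du [3]. Lemma 1 combines cycle contraction and dual ascent [6, 17] with a greedy rule of the kind used in [4, 8]. The hardness proof composes covering tests like those of Feige [7] along a tree, as in Halperin and Krauthgamer [13]. That several levels of covering can raise a hardness constant was shown for facility location by Krishnaswamy and Sviridenko [14].

Section 2 fixes notation and defines $\gamma$. Section 3 presents the new model and Section 4 bounds its gap. Section 5 treats the gap of the models in [1]. Section 6 proves the hardness result and collects our findings in Theorem 1.

## 2 Preliminaries

An instance has a set $V$ of $n$ nodes, a source $i_0$, and a set $D\subseteq V\setminus\{i_0\}$ of $k\ge2$ destinations. The power requirements are rational, with $c_{ij}=c_{ji}\ge0$ and $c_{ii}=0$.

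PROBLEM 1. *Minimize $\sum_i p_i$ over $p\in\mathbb R_+^V$ such that every destination can be reached from $i_0$ along arcs $(i,j)$ with $p_i\ge c_{ij}$.*

As in [1], $\zeta^*$ is the optimal value and $\zeta(\mathcal I)$ is the value of the continuous relaxation of a formulation $\mathcal I$. By the *gap* of $\mathcal I$ we mean the ratio $\zeta^*/\zeta(\mathcal I)$. Shortest-path distance with respect to $c$, between nodes or node sets, is denoted $\operatorname{dist}$. We put $H_j=1+\frac12+\dots+\frac1j$.

A *hyperarc* $e$ has a tail $t(e)$, a range $R(e)$ and a cost $c(e)\ge0$. It *enters* a set $U$ if $t(e)\notin U$ and $R(e)\cap U\ne\emptyset$. Reachability through a set of hyperarcs is defined by the rule that a range is reached whenever its tail is.

A *transmission* is a hyperarc with tail $i$, cost $c_{ij}$ for some $j\neq i$, and range $\{l:c_{il}\le c_{ij}\}$. Problem 1 asks for a cheapest set of transmissions through which $i_0$ reaches $D$. With one variable per transmission, the strong cut formulation of [1] reads

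$$
\begin{aligned}
[\mathbf{C2}]\quad \min\ &\sum_e c(e)x_e\\
\text{s.t. }&\sum_{e\text{ enters }U}x_e\ge1\qquad\forall U\subseteq V\setminus\{i_0\}:U\cap D\ne\emptyset,\\
&x_e\in\{0,1\}.
\end{aligned}
$$

By [1], the relaxations of the other five strong formulations also have the value $\zeta(\mathbf{C2})$.

Let $\varphi(x)=1-e^{-x}$. For $q\in\mathbb R_+^h$, put $Q_0=1$ and $Q_j=q_1\cdots q_j$. Define $r_{ij}$ for $0\le i\le j\le h$ by

$$r_{jj}=1,\qquad r_{i-1,j}=\varphi(q_i\,r_{ij}).$$

Finally, let

$$
\operatorname{cost}(q)=2+\sum_{j=1}^hQ_j,\qquad
\operatorname{hit}(q)=\sum_{j=0}^h r_{0j},\qquad
\gamma_h=\inf_{q\in\mathbb R_+^h}\frac{\operatorname{cost}(q)}{\operatorname{hit}(q)}.
$$

Appending a zero to $q$ does not change the ratio. Hence $2\ge\gamma_1\ge\gamma_2\ge\cdots$, and we define $\gamma=\lim_h\gamma_h$.

The definition has the following interpretation. By symmetry, a transmitter can be reached backwards from its own range, so it can be put to work at twice its cost. Transmitters below it then need no second payment. Selecting these at random, at rates $q_1,q_2,\dots$, gives the diminishing returns $r_{01},r_{02},\dots$.

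PROPOSITION 1. $1.712<\gamma<1.714$.

*Proof.* Take $h=8$, $q_1=0.65$ and $q_2=\dots=q_8=0.41$. Then $\operatorname{cost}(q)<3.1009$ and $\operatorname{hit}(q)>1.8097$, which gives the upper bound.

For the lower bound, let $\psi(\theta)=1-(1+\theta)e^{-\theta}\geq0$. The tangent at $\theta$ gives $\varphi(x)\le\psi(\theta)+e^{-\theta}x$. Put $(\theta_0,\dots,\theta_3)=(0.655,\,0.235,\,0.085,\,0.025)$, and $\theta_m=0$ for $m\ge4$. For any $q$ and $j\ge1$,

$$r_{0j}\le\psi(\theta_{j-1})+e^{-\theta_{j-1}}Q_1r_{1j}.$$

For $1\le i<j$ and $m=j-i$, the tangent at $\theta_{m-1}-\theta_m$ gives

$$e^{-\theta_m}Q_ir_{ij}\le e^{-\theta_m}\psi(\theta_{m-1}-\theta_m)Q_i+e^{-\theta_{m-1}}Q_{i+1}r_{i+1,j}.$$

Chaining these inequalities and summing over $j$, we obtain

$$\operatorname{hit}(q)\le\Big(1+\sum_{m\ge0}\psi(\theta_m)\Big)+\Big(e^{-\theta_0}+\sum_{m\ge1}e^{-\theta_m}\psi(\theta_{m-1}-\theta_m)\Big)\sum_{i=1}^hQ_i .$$

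The two brackets equal $1.1676\ldots$ and $0.5837\ldots$. Thus $\operatorname{hit}(q)\le0.584\operatorname{cost}(q)$, and $\gamma\ge1/0.584>1.712$. □

## 3 A Steiner Arborescence Model with Memory

Fix $h\ge1$. A *chain* $K=(v;e_1,\dots,e_b)$ consists of a start node $s(K)=v$ and $b$ transmissions, where $1\le b\le h$. Its range is $R(K)=\bigcup_iR(e_i)$, and its cost is

$$c(K)=\operatorname{dist}(v,t(e_1))+\sum_{i=1}^bc(e_i)+\sum_{i=1}^{b-1}\operatorname{dist}(R(e_i),t(e_{i+1})).$$

Filling in shortest paths gives a set $E(K)$ of transmissions, of total cost at most $c(K)$, through which $s(K)$ reaches $R(K)$.

The *anchor* $\alpha(K)$ is a node of $D\cup\{i_0\}$ closest to $s(K)$, with ties broken in favor of $i_0$. The *access cost* is $a(K)=\operatorname{dist}(\alpha(K),s(K))$. We add $h$ distinct *dummy chains* $o_1,\dots,o_h$. They have start and anchor $i_0$, range $\{i_0\}$, and zero cost and access cost.

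A *word* is a sequence of chains in which each chain after the first starts in the range of its predecessor. The length of a word $w$ is $|w|$, and its last chain is $K_w$. Let $A_h$ be the set of words of length $h+1$ that do not end in a dummy.

The digraph $G_h$ has as nodes the words of length $h$ and the destinations. Each $w\in A_h$ is an arc from the word of its first $h$ chains to the word of its last $h$ chains. There is also an arc from each word $u$ of length $h$ to each destination in $R(K_u)$. The root is $(o_1,\dots,o_h)$. Let $\mathcal F^d(Y)$ be the set of unit flows in $G_h$ from the root to $d$ that respect the arc capacities $Y$.

$$
\begin{aligned}
[\mathbf S_h]\quad\min\ &\sum_{w\in A_h}c(K_w)Y_w\\
\text{s.t. }&f^d\in\mathcal F^d(Y)\qquad\forall d\in D, &&(1)\\
&\sum_{w\in A_h}a(K_w)Y_w\le\Big(1+\frac1h\Big)\sum_{w\in A_h}c(K_w)Y_w, &&(2)\\
&Y\text{ binary}.
\end{aligned}
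$$

The model has size $n^{O(h^2)}$. It is a Steiner arborescence model in which a node remembers the last $h$ chains, together with the side constraint (2).

PROPOSITION 2. *$\mathbf S_h$ is a valid formulation for Problem 1, and $\zeta(\mathbf{C2})\le\zeta(\mathbf S_h)$.*

*Proof.* Let $Y\ge0$ satisfy (1), and put $x_e=\min\{1,\sum_{w:e\in E(K_w)}Y_w\}$. The cost of $x$ is at most that of $Y$. Consider a set $U$ that contains a destination $d$ but not $i_0$. On any path from the root to $d$, the first chain $K$ whose range meets $U$ starts outside $U$. Some transmission of $E(K)$ therefore enters $U$. A path decomposition of $f^d$ now shows that $x$ satisfies the constraint for $U$. This proves the inequality. It also shows that a binary $Y$ satisfying (1) yields a feasible power assignment of no greater cost.

It remains to find a solution of $\mathbf S_h$ of cost $\zeta^*$. Take an optimal assignment $p$ and a supporting arborescence whose leaves are destinations. The power of each inner node is the largest requirement to one of its children. Call an inner node *special* if it has at least two children or has a destination as a child.

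Let each inner node that has inner children select one of them. This partitions the inner nodes into downward paths. The last node of such a path $P$ has only leaves as children. It is therefore special, and the first node of $P$ is within distance $p(P)$ of $D$.

Cut each path into segments that end in special nodes. Every segment contains exactly $h$ special nodes, except that the last segment of a path may contain fewer. A segment $\sigma$ defines a chain $K_\sigma$, consisting of its first node and the transmissions of its special nodes. Clearly $c(K_\sigma)\le p(\sigma)$.

The parent of a destination is special, and so is the parent of the first node of any segment that does not start at $i_0$. The chains thus form a tree, in which each chain starts in the range of its parent, and their ranges cover $D$. Place $o_1,\dots,o_h$ as a path above this tree. For every segment $\sigma$, set $Y_w=1$ for the word $w$ formed by the $h$ nearest ancestors of $K_\sigma$ and $K_\sigma$ itself. Also give capacity one to all arcs into destinations. Then (1) can be satisfied and the cost is at most $\zeta^*$. By the first paragraph the cost equals $\zeta^*$.

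To verify (2), consider a segment $\sigma$. If one of its nodes has a destination as a child, then $a(K_\sigma)\le p(\sigma)$. Otherwise $\sigma$ is not last on its path, and each of its $h$ special nodes has a child that starts another path. Call these paths $P_1,\dots,P_h$. Following the cheapest one gives

$$a(K_\sigma)\le p(\sigma)+\frac1h\sum_{i=1}^hp(P_i).$$

A path is counted in this way for at most one segment. Hence $\sum_\sigma a(K_\sigma)\le(1+1/h)\zeta^*$, which is (2). □

## 4 Strength of the Model

We convert a solution of the relaxation into a fractional set of hyperarcs on an auxiliary vertex set, and then round it. The rounding step comes first.

LEMMA 1. *Consider a list of hyperarcs on a finite set $W\supseteq D\cup\{i_0\}$. Assume that every vertex outside $D\cup\{i_0\}$ is in the range of a zero-cost hyperarc with tail in $D$. Let $z\ge0$ satisfy*

$$\sum_{e\text{ enters }U}z_e\ge1\qquad\forall U\subseteq W\setminus\{i_0\}:U\cap D\neq\emptyset.\tag{3}$$

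*For any integer $\mu\ge1$, one can find in polynomial time hyperarcs through which $i_0$ reaches $W$, of total cost at most*

$$(\mu+2)\sum_ez_e\,c(e)\Big(1+\frac{H_{\min\{k,|R(e)|\}}}{\mu}\Big).$$

*Proof.* We maintain a partition of $W$ into *blocks*, arranged in a rooted forest. For each block with a parent, some hyperarc that we have *bought* has its tail in the parent and enters the block. Initially the blocks are singletons. The vertices of $D\cup\{i_0\}$ are the roots, and the other vertices are attached by buying their zero-cost hyperarcs. The root blocks other than $\{i_0\}$ are *active*. A block *retires* when it receives a parent, so the initially attached blocks retire at time zero.

Let time $t$ increase from zero. Let $g_e(t)$ be the number of active blocks that $e$ enters and whose trees do not contain $t(e)$. Each hyperarc $e$ also has a clock, which runs while $e$ enters an active block whose tree does contain $t(e)$. Time advances only when neither of the following rules applies.

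* *Attach.* If $g_e(t)\ge1$ and $\mu t\,g_e(t)\ge c(e)$, buy $e$. Make the $g_e(t)$ blocks children of the block containing $t(e)$.
* *Merge.* Suppose that $e$ enters the active root $B_0$ of the tree containing $t(e)$, and that its clock shows $c(e)$. Let $B_0,\dots,B_s$ be the tree path to the block containing $t(e)$. Replace these blocks by their union, which is active and inherits their other children.

Every active block meets $D$ and avoids $i_0$. By (3) it is entered by some hyperarc, so a rule applies after finite time. Each application reduces the number of trees or of blocks, and increases neither. The process therefore ends after fewer than $2|W|$ applications, with a single tree rooted at $\{i_0\}$.

Let $\ell(U)$ be the length of time for which $U$ is an active block, and put $Z=\sum_U\ell(U)$. Each retirement of an active block reduces the number of active blocks by one, and merging leaves this number unchanged. Hence $Z$ is also the sum of all retirement times. By the first rule, the bought hyperarcs cost at most $\mu Z$.

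No clock exceeds $c(e)$. While time advances, $g_e(t)\ge j\ge1$ implies $t<c(e)/(\mu j)$. Moreover $g_e(t)\le\min\{k,|R(e)|\}$. Summing (3) over the active blocks and integrating over time gives

$$Z\le\sum_ez_e\,c(e)\big(1+H_{\min\{k,|R(e)|\}}/\mu\big).$$

It thus suffices to complete the bought hyperarcs at cost $2Z$. Let $\rho(B)$ be the sum of the retirement times of the blocks properly contained in $B$. We claim that, for every block $B$ formed and every nonempty $I\subseteq B$, all of $B$ is reachable from $I$ through the bought hyperarcs and further ones of cost at most

$$\rho(B)+\sum_{U\subseteq B\setminus I}\ell(U).\tag{4}$$

This is trivial for singletons. Let $B$ arise from $B_0,\dots,B_s$ and $e$ by a merge. We apply the claim to each $B_i$ with a set $I_i$. For $i\ge1$, let $I_i=I\cap B_i$ if this is nonempty. Otherwise let $I_i$ be the part of $B_i$ in the range of the bought hyperarc from $B_{i-1}$. If $I$ meets $B_0$, take $I_0=I\cap B_0$. Then $B_0,\dots,B_s$ are reached in order, and (4) holds.

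If $I$ misses $B_0$, take $I_0=R(e)\cap B_0$ and add $e$. Some $B_i$ meets $I$, so we reach $B_i,\dots,B_s$, then $B_0$ through $e$, and then the remaining blocks. To pay for $e$, consider a moment when its clock ran because it entered an active block $U$. Then $U$ was an ancestor of the block containing $t(e)$. Both rules preserve the relation "ancestor or equal" between the blocks containing two given vertices, so $U\subseteq B_i$ for some $i$. If $i\ge1$, the moment precedes the retirement of $B_i$. If $i=0$, then $U$ meets $I_0$. Therefore

$$c(e)\le\sum_{i=1}^s(\text{retirement time of }B_i)+\sum_{U\subseteq B_0:\,U\cap I_0\ne\emptyset}\ell(U).$$

Adding this to the inductive bounds gives (4).

Finally, apply the claim to each final block other than $\{i_0\}$, taking for $I$ the part of the block reached from its parent. The total additional cost is at most $2Z$. □

Now let $(Y,f)$ be optimal in the relaxation of $\mathbf S_h$, and write $\zeta=\zeta(\mathbf S_h)$. For a word $w$ of length at most $h+1$ that does not end in a dummy, let $y_w$ be the sum of $Y$ over the members of $A_h$ with suffix $w$. If $w$ ends in a dummy, let $y_w=1$ when $w$ is a consecutive part of $(o_1,\dots,o_h)$, and $y_w=0$ otherwise. For each non-dummy chain $K$ and each $0\le j\le h$,

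$$\sum_{|w|=j+1,\ K_w=K}y_w=y_K.\tag{5}$$

The auxiliary vertex set $W$ consists of $i_0$, the destinations, and all pairs $(K,x)$ of a chain and a destination. Reaching $(K,x)$ will mean that some node within distance $\operatorname{dist}(R(K),x)$ of $x$ has received the message. We use three kinds of hyperarcs.

1. A zero-cost arc leads from $x$ to $(K,x)$.
2. A *leg* of cost $\operatorname{dist}(R(K),x)$ leads from $(K,x)$ to $x$. It has weight 1 if $x\in R(K)$, and weight $\sum_{K':\alpha(K')=x}y_{KK'}$ otherwise, where the sum is over words $KK'$.
3. A *tree hyperarc* is given by a rooted tree of chains, each of which, apart from the root $K_0$, starts in the range of its parent. Its tail is $\alpha(K_0)$. Its range contains all $(K,x)$ with $K$ in the tree. Its cost is $a(K_0)$ plus the costs of all chains in the tree.

Each hyperarc can be carried out by transmissions of no greater total cost, in a way that respects the meaning of the pairs. For a tree hyperarc we follow a shortest path from $\alpha(K_0)$ to $s(K_0)$, and then use the sets $E(K)$. Thus hyperarcs through which $i_0$ reaches $W$ give a feasible power assignment of no greater cost.

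If $KK'$ is a word, symmetry gives $\operatorname{dist}(R(K),\alpha(K'))\le a(K')$. By (5) and (2), the weighted cost of all legs is at most $2\zeta$.

Fix $q\in\mathbb R^h_+$ and put $\bar y=\sum_Ky_K$. We generate a random tree whose vertices are labeled by words. The root has the one-chain label $K$ with probability $y_K/\bar y$. Consider a vertex with label $w$ of length $j\le h$. For each word $wK$, it receives a random number of children labeled $wK$, with mean $q_j\,y_{wK}/y_w$. This number is obtained by rounding the mean up or down at random, independently of all other choices. Replacing each label by its last chain gives a tree hyperarc $T$.

LEMMA 2. *We have $\bar y\,\mathbb E[c(T)]\le(\operatorname{cost}(q)+1/h)\,\zeta$. Moreover, every set $U$ as in (3) satisfies*

$$(\text{weight of the legs entering }U)+\frac{\bar y}{\operatorname{hit}(q)}\Pr[T\text{ enters }U]\ge1.$$

*Proof.* The expected number of vertices with a given label $w$ of length $j+1$ is at most $Q_jy_w/\bar y$. By (5), the chains at depth $j$ have expected total cost at most $Q_j\zeta/\bar y$. By (2), the expected access cost of the root is at most $(1+1/h)\zeta/\bar y$. This proves the first statement.

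Choose $d\in U\cap D$. Discard the cycles of $f^d$ and decompose the rest into paths with total flow one. Each path spells a word $o_1\dots o_hK_1\dots K_m$ with $d\in R(K_m)$. By (1) and the definition of $y$, the following holds for all words $w$ of length at most $h+1$:

$(*)$ The number of occurrences of $w$ as a consecutive part of these words, weighted by path flow, is at most $y_w$.

On such a path, put $x_i=\alpha(K_{i+1})$ for $1\le i<m$, and $x_m=d$. Let $i$ be the first index with $x_i\in U$. Since $\alpha(K_1)=i_0$, all chains up to and including $K_i$ have their anchors outside $U$.

If $(K_i,x_i)\notin U$, the leg from $(K_i,x_i)$ enters $U$. Either this leg has weight one, or by $(*)$ its weight is at least the flow of all paths that select it in this way. Let $\lambda$ be the flow of the remaining paths, for which $(K_i,x_i)\in U$. It suffices to prove

$$\bar y\Pr[T\text{ enters }U]\ge\lambda\operatorname{hit}(q).$$

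Let each remaining path place a *demand*, equal to its flow, on each of its $h+1$ consecutive parts of lengths $1,\dots,h+1$ that end at position $i$. The dummies ensure that these parts exist. If the random tree has a label with positive demand, then $T$ enters $U$.

Let $g_j(w)$ be the total demand on words of length $j+1$ with prefix $w$. The parts chosen by one path begin at different positions, so $(*)$ gives $\sum_jg_j(w)\le y_w$.

For $y_w>0$, let $\pi(w)$ be the probability that the subtree of a vertex labeled $w$ contains a label with positive demand. We show by downward induction on $l=|w|-1$ that

$$\pi(w)\ge\sum_{j=l}^h\frac{g_j(w)}{y_w}\,r_{lj}.\tag{6}$$

If $w$ has positive demand, then $\pi(w)=1$ and (6) holds. If it has none and $l=h$, the right-hand side is zero. In the remaining case, independence and the inequality $1-x\le e^{-x}$ give

$$\pi(w)\ge\varphi\Big(\sum_K\frac{q_{l+1}\,y_{wK}}{y_w}\,\pi(wK)\Big)\ge\varphi\Big(\sum_{j>l}\frac{g_j(w)}{y_w}\,q_{l+1}r_{l+1,j}\Big).$$

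The coefficients $g_j(w)/y_w$ sum to at most one, and $\varphi$ is concave with $\varphi(0)=0$. This proves (6).

The words of each length carry total demand $\lambda$. Hence

$$\bar y\Pr[T\text{ enters }U]\ge\sum_Ky_K\,\pi(K)\ge\lambda\sum_{j=0}^hr_{0j}=\lambda\operatorname{hit}(q).\qquad\square$$

PROPOSITION 3. *For every $h\ge1$,*

$$\zeta^*\le\Big(\big(\gamma_h+\tfrac1h\big)\ln k+O\big(\sqrt{\ln k}\,\big)\Big)\,\zeta(\mathbf S_h),$$

*with an absolute constant in the $O$-term. For fixed $h$ and $\varepsilon>0$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a feasible assignment whose cost is at most $1+\varepsilon$ times the right-hand side.*

*Proof.* Fix $\eta\in(0,1)$ and a rational $q$ with $\operatorname{cost}(q)/\operatorname{hit}(q)\le(1+\eta)\gamma_h$. Draw $M=\lceil|W|\bar y^2/\eta^3\rceil$ independent copies of $T$, and give each the weight $\bar y/(M\operatorname{hit}(q))\le\bar y/M$.

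By Lemma 2 and Hoeffding's inequality, the legs and trees entering a given set $U$ in (3) have weight below $1-\eta$ with probability at most $e^{-2|W|/\eta}$. The probability that this happens for some $U$ is at most $e^{-1/\eta}\le\eta/e$. By Markov's inequality, the weighted cost of the trees is at most $(1+\eta)^2(\gamma_h+1/h)\zeta$ with probability at least $\eta/2$. With probability at least $\eta/8$, both the covering bound and the cost bound hold.

In that event, divide all weights by $1-\eta$ and apply Lemma 1. The range of a leg is a single vertex, so the resulting assignment costs at most

$$\frac{(1+\eta)^2}{1-\eta}\,(\mu+2)\left[\Big(\gamma_h+\frac1h\Big)\Big(1+\frac{H_k}\mu\Big)+2\Big(1+\frac1\mu\Big)\right]\zeta .$$

Taking $\mu=\lceil\sqrt{H_k}\,\rceil$ and letting $\eta\to0$ proves the bound on $\zeta^*$.

For the algorithm, take a small fixed $\eta$. The numbers $|W|$, $\bar y$ and $M$ are polynomially bounded, and a random tree has expected size at most $\sum_{j=0}^hQ_j$. We run $O(1/\eta)$ trials and keep the best outcome. A trial is discarded if it exceeds a suitable polynomial time bound, or if the procedure of Lemma 1 meets an active block that no hyperarc enters. □

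## 5 Strength of the Flow and Cut Formulations

Both of our lower bounds use the following construction. A *hub graph* is an acyclic digraph on the source $i_0$, a set of *hubs* with costs $c(v)>0$, and a set of destinations. No arc enters $i_0$ or leaves a destination, and all successors of $i_0$ are hubs.

Given a number $\Lambda$, we turn a hub graph into a symmetric instance of Problem 1. The requirement between $i_0$ and each of its successors is zero. For each arc $(v,u)$ leaving a hub we add a *port* $[v,u]$, with requirement $c(v)$ to $v$ and requirement zero to $u$. All other pairs have requirement $\Lambda$.

For a set $S$ of hubs, let $S^\circ$ be the set of its members that have no predecessor in $S\cup\{i_0\}$.

LEMMA 3. *(a) If every destination is reachable in the hub graph from $i_0$ through hubs of $S$, then $\zeta^*\le c(S)$.*

*(b) If $\zeta^*<\Lambda$, then some set $S$ contains a predecessor of every destination and satisfies $c(S)+c(S^\circ)\le\zeta^*$.*

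*Proof.* For (a), assign power $c(v)$ to each $v\in S$ and zero to all other nodes.

For (b), take an optimal assignment, and let $S$ be the set of hubs $v$ that are reached and have power at least $c(v)$. Let $u$ be a destination, or a hub in $S$ that is not a successor of $i_0$. Consider the first arc by which a path from $i_0$ to $u$ enters the set consisting of $u$ and the ports $[v,u]$. Either this arc is $(v,[v,u])$, and then $v\in S$. Or $u$ is a hub and the arc is $([u,u'],u)$, and then the port $[u,u']$ has power at least $c(u)$. Different hubs are charged to different ports, and (b) follows. □

PROPOSITION 4. *For infinitely many $k$ there is a symmetric instance with*

$$\zeta^*\ge\big(2\ln k-O(\ln\ln k)\big)\,\zeta(\mathbf{C2})>0.$$

*Proof.* For a large integer $\lambda$, put $t=\lambda^2$, $N=\lambda^3+\lambda^2$ and $M=\lceil Ne^{\lambda+1}\rceil$. A random $t$-subset of an $N$-set avoids a given set of size at most $t$ with probability at least $(1-1/\lambda)^t\ge e^{-\lambda-1}$. Since $2^Ne^{-N}<1$, there is a family of $M$ such subsets for which no set of size at most $t$ meets every member.

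Take *upper hubs* $0,\dots,N$ of cost $t$ as the successors of $i_0$. For each pair $\{v,w\}$ of upper hubs, add a hub of cost 1 with predecessors $v$ and $w$. For each upper hub $v$, copy the family onto the $N$ pairs containing $v$. Each member of this copy is the predecessor set of one new destination. Thus $k=(N+1)M$ and $\ln k=\lambda+O(\ln\lambda)$. Put $\Lambda=(N+1)t$.

Let $S$ contain a predecessor of every destination, and let $J$ be its set of upper hubs. A pair $g\in S$ contributes at least $|g\setminus J|$ to $c(S)+c(S^\circ)$. Every upper hub belongs to more than $t$ pairs of $S$. Therefore

$$c(S)+c(S^\circ)\ge t|J|+t(N+1-|J|)=\Lambda,$$

and Lemma 3 gives $\zeta^*\ge(N+1)t$.

In the relaxation of **C2**, give value 1 to all zero-cost transmissions, and value $1/t$ to the transmission of cost $c(v)$ at each hub $v$. A destination created for $v$ is reached by $t$ paths, one through the hubs $w$ and $\{v,w\}$ for each of its predecessors $\{v,w\}$. These paths have no hub in common. A set that separates the destination from $i_0$ is thus entered by a zero-cost transmission, or by the transmissions of $t$ different hubs. The solution is feasible and costs $(N+1)(t+N/2)/t$. The gap is therefore at least

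$$\frac{2t^2}{N+2t}=\frac{2\lambda^2}{\lambda+3}\ge2\lambda-6.\qquad\square$$

## 6 Limits of Polynomial-Time Bounds

A *label cover* instance is a bipartite multigraph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a possibly partial map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to that of $b$. The *value* is the largest fraction of edges satisfied by one labeling.

We use the following theorem of Dinur and Steurer [5]. For every constant $c>0$, given an instance of size $N$ with alphabets of size at most $N$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$.

Delete isolated vertices, and let $\nu_a$ be the fraction of edges incident to $a\in A$. A *test* picks the end $b\in B$ of a uniformly random edge. It then picks, independently for each $\beta\in\Sigma_B$, a uniformly random edge $e_\beta$ at $b$. A pair $(a,\sigma)\in A\times\Sigma_A$ *passes* if, for some $\beta$, the edge $e_\beta$ is incident to $a$ and $\pi_{e_\beta}(\sigma)=\beta$.

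Each $e_\beta$ is uniformly distributed over all edges, so $(a,\sigma)$ passes with probability at most $\nu_a$. If a labeling satisfies all edges, then one of its pairs passes in every test, as is seen by letting $\beta$ be the label of $b$.

For $x\in[0,1]^{A\times\Sigma_A}$, put

$$\|x\|=\sum_{a,\sigma}\nu_a\,x(a,\sigma),\qquad m(x)=\mathbb E\prod_{(a,\sigma)\text{ passes}}\big(1-x(a,\sigma)\big).$$

LEMMA 4. *Let the instance have value at most $\delta$, and let $\eta\in(0,\frac12]$.*

*(a) If $2\sqrt{\delta\|x\|}\le\eta^2$, then $m(x)\ge(1-\eta)\exp\big(-\|x\|/(1-\eta)^2\big)$.*

*(b) If $\delta$ is sufficiently small in terms of $\eta$ alone, then $1-m(x)\le(1+\eta)\varphi(\|x\|)$ for all $x$.*

*Proof.* (a) We may assume $\|x\|>0$. For $e=(a,b)$, let

$$x_e(\beta)=\min\Big\{1,\sum_{\sigma:\pi_e(\sigma)=\beta}x(a,\sigma)\Big\},$$

and let $u_b(\beta)$ be the average of $x_e(\beta)$ over the edges at $b$. Since the edges $e_\beta$ are independent given $b$,

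$$m(x)\ge\mathbb E_b\prod_\beta\big(1-u_b(\beta)\big),\qquad\text{and also}\qquad\mathbb E_b\sum_\beta u_b(\beta)\le\|x\|.$$

Put $s=\sqrt{\|x\|/\delta}$. Label each $b$ by a maximizer of $u_b$. For each $a$ with $\sum_\sigma x(a,\sigma)\le s$, choose a random label that equals $\sigma$ with probability at least $x(a,\sigma)/s$. The other vertices of $A$ are incident to a fraction at most $\|x\|/s$ of the edges. The expected fraction of satisfied edges is therefore at least

$$\frac1s\Big(\mathbb E_b\max_\beta u_b(\beta)-\frac{\|x\|}{s}\Big).$$

This is at most $\delta$, so $\mathbb E_b\max_\beta u_b(\beta)\le2\sqrt{\delta\|x\|}\le\eta^2$.

With probability at least $1-\eta$, all $u_b(\beta)$ are thus at most $\eta$. In that event the product is at least $\exp(-\sum_\beta u_b(\beta)/(1-\eta))$. The conditional mean of $\sum_\beta u_b(\beta)$ is at most $\|x\|/(1-\eta)$, and Jensen's inequality gives (a).

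(b) We always have $1-m(x)\le\min\{1,\|x\|\}$. This proves (b) when $\|x\|$ lies outside a compact interval of positive numbers that depends only on $\eta$. On that interval, apply (a) with a parameter $\eta'$ in place of $\eta$. The resulting upper bound on $1-m(x)$ tends uniformly to $\varphi(\|x\|)$ as $\eta'\to0$. It suffices to choose $\eta'$, and then $\delta$, small enough. □

PROPOSITION 5. *Fix $\varepsilon\in(0,1)$ and $k_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every symmetric instance with $k\ge k_0$, a number $z$ such that*

$$z\le\zeta^*\le(\gamma-\varepsilon)(\ln k)\,z .$$

*Proof.* Choose an integer $L$, and then $\eta\in(0,\frac12]$, such that

$$\frac{\gamma L(1-\eta)^3}{(L+1)(1+\eta)^L}>\gamma-\varepsilon.\tag{7}$$

Take a label cover instance of large size $N$ whose value is either 1 or at most $\delta=(\log N)^{-2}$. Let $\tau=\lceil C\ln N\rceil$, where the constant $C$ is chosen below.

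*Construction.* The *tree hubs* are the sequences $v=((a_1,\sigma_1),\dots,(a_l,\sigma_l))$ with $1\le l\le L$. The hub $v$ has level $|v|=l$ and cost $\nu_{a_1}\cdots\nu_{a_l}$. It has an arc to each of its *children*, which are its extensions by one pair. The number $n'$ of tree hubs is at most $LN^{2L}$. Each hub of level 1 is preceded by its own *entry hub* of the same cost, and the entry hubs are the successors of $i_0$.

A random destination of level $l$ is generated as follows. Run an independent test at every sequence, including the empty one. A tree hub is *open* if its last pair passes the test of the sequence obtained by deleting that pair. The predecessors of the destination are the hubs of level $l$ whose nonempty prefixes are all open.

For each level we generate $M=\lceil4n'\exp(\tau/(1-\eta)^2)\rceil$ independent destinations. Thus $k=LM$, and for a sufficiently large constant $C$,

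$$\ln k\le\tau/(1-\eta)^3.\tag{8}$$

Apply the construction of Section 5 with $\Lambda=2L\tau$. The resulting instance has polynomial size, and $k\ge k_0$ for large $N$.

*Value 1.* Take the tree hubs all of whose pairs agree with a satisfying labeling, together with the entry hubs above them. Each level has total cost 1, and so have the entry hubs. Some pair of the labeling passes every test, so all destinations are reached. By Lemma 3, $\zeta^*\le L+1$.

*Value at most $\delta$.* A set $S$ of tree hubs splits into maximal subtrees $T$, with roots $v_T$. Put

$$\kappa(S)=\sum_T\big(c(v_T)+c(T)\big),\qquad\Theta=\frac{\gamma L\tau}{(1+\eta)^L}<\Lambda.$$

If $\zeta^*\le\Theta$, then some such $S$ with $\kappa(S)\le\Theta$ contains a predecessor of every destination. Indeed, take the tree hubs of the set given by Lemma 3(b). Each root $v_T$ is either counted twice there, or has its entry hub in that set. We show that with high probability no such $S$ exists.

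Fix $S$ with $\kappa(S)\le\Theta$, and consider one of its subtrees $T$. For $v\in T$, let $\rho_j(v)$ be the probability that $T$ has a downward path of $j$ arcs from $v$ on which all hubs after $v$ are open. Then $\rho_0(v)=1$. Different subtrees use independent tests, so $\rho_{j+1}(v)=1-m(x)$. Here $x$ takes the value $\rho_j(u)$ at the last pair of each child $u\in T$ of $v$, and is zero elsewhere. Lemma 4(b) gives

$$\rho_{j+1}(v)\le(1+\eta)\,\varphi\Big(\sum_{u\in T\text{ child of }v}\frac{c(u)}{c(v)}\,\rho_j(u)\Big).$$

Let $C_i$ be the total cost at depth $i$ in $T$, and put $q_i=C_i/C_{i-1}$ up to the height of $T$. Then

$$c(v_T)\operatorname{cost}(q)=c(v_T)+c(T).$$

Let $\bar\rho_{ij}$ be the cost-weighted average of $\rho_{j-i}(v)$ over the hubs $v$ at depth $i$. Jensen's inequality gives $\bar\rho_{i-1,j}\le(1+\eta)\varphi(q_i\bar\rho_{ij})$. Since $\varphi(sx)\le s\varphi(x)$ for $s\ge1$, it follows that $\rho_j(v_T)\le(1+\eta)^jr_{0j}$. We have $\operatorname{hit}(q)\le\operatorname{cost}(q)/\gamma$, also when $T$ is a single hub and $q$ is empty. Hence

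$$c(v_T)\sum_{j\ge0}\rho_j(v_T)\le\frac{(1+\eta)^L}{\gamma}\big(c(v_T)+c(T)\big).\tag{9}$$

For a hub $v$ of level 1, let $x_l(v)$ be the probability that some downward path from $v$ to a level-$l$ hub of $S$ has all its hubs after $v$ open. Such a path passes through the root $v_T$ of the subtree in which it ends. The part from $v$ to $v_T$ is open with probability at most $c(v_T)/c(v)$, independently of the tests at and below $v_T$. The union bound gives

$$\|x_l\|\le\sum_{T:\,|v_T|\le l}c(v_T)\,\rho_{l-|v_T|}(v_T).$$

By (9), $\sum_{l=1}^L\|x_l\|\le(1+\eta)^L\kappa(S)/\gamma\le L\tau$. Thus $\|x_l\|\le\tau$ for some level $l$.

A random destination of that level has no predecessor in $S$ with probability $m(x_l)$. As $\delta\tau\to0$, Lemma 4(a) shows that this is at least $\frac12\exp(-\tau/(1-\eta)^2)$. The probability that all $M$ destinations of the level have a predecessor in $S$ is therefore at most $e^{-2n'}$. There are at most $2^{n'}$ sets $S$, so $\zeta^*>\Theta$ with probability $1-o(1)$.

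By (7) and (8), $\Theta>(\gamma-\varepsilon)(L+1)\ln k$. Comparing $z$ with $L+1$ thus distinguishes the two kinds of label cover instances with bounded error. □

Proposition 5 applies to approximation algorithms, and also to every relaxation that can be constructed and solved in polynomial time. Since $\gamma_h+1/h\to\gamma$, Propositions 1–5 combine to give our main result.

THEOREM 1. *Consider Problem 1 with symmetric power requirements, and let $\gamma\in(1.712,\,1.714)$ be the constant of Section 2.*

1. *The six formulations* **F2**, **C2**, **S**, **ΔF2**, **ΔC2** *and* **ΔS** *have gap at least $(2-o(1))\ln k$ on an infinite family of instances.*
2. *For every $\varepsilon>0$ there are $h$ and $k_0$ with the following properties. The polynomial-size formulation $\mathbf S_h$ is at least as strong as these six on every instance. For $k\ge k_0$ its gap is at most $(\gamma+\varepsilon)\ln k$, and an assignment within this factor of $\zeta(\mathbf S_h)$ can be found in randomized polynomial time.*
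3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time relaxation or randomized polynomial-time algorithm achieves the factor $(\gamma-\varepsilon)\ln k$ for all large $k$, for any fixed $\varepsilon>0$.*

## 7 Conclusions

For symmetric power requirements, the strongest class of formulations in [1] can be surpassed by a model of polynomial size. Remembering a bounded number of preceding transmissions, and bounding the total access cost, lowers the leading constant of the worst-case gap from at least 2 to $\gamma+\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the number $\gamma$ is the limit for all polynomial-time bounds, and $\gamma\ln k$ is the approximation threshold of the problem.

These are worst-case results. The size of $\mathbf S_h$ grows quickly with $h$, and we have not tested the model numerically. Our lower-bound instances are not Euclidean, and constant gap bounds are known in Euclidean settings [11]. It remains to be seen whether a small part of the additional structure, generated only where needed, improves the bounds on networks of practical size.
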